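# Completeness of the particle/temperature diagnostic for parallel tempering and infinite swapping with finely spaced temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel tempering and infinite swapping, each particle should spend equal time at each temperature. Doll, Dupuis and Nyquist showed that for infinite swapping this is necessary for convergence. We show that, up to a polynomial increase in run length, it reveals every failure that can be detected from trajectories after a random burn-in. We consider Metropolis dynamics on an arbitrary finite landscape, with a rapidly mixing hottest chain and equally spaced inverse temperatures. Their number is at least a constant times $b^8$, where $b$ is of the order of the range of the inverse temperature times the range of the energy. Suppose that a long run gives every particle its share of the highest temperature in every time window, and that this outcome is not exponentially unlikely. Then a randomly placed segment of the run is close in total variation to a stationary run on a restricted landscape, on which the algorithm mixes in polynomial time. Hence a test that accepts rapidly mixing runs will also accept such segments. With only $b$ temperatures the same holds for parallel tempering, provided partial sums of the energies are also monitored.

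## 1 Introduction

The fraction of time that a particle spends at each temperature has a known limit under parallel tempering (PT) and infinite swapping (INS). It was proposed as a diagnostic in [7, 5], and related criteria are used to decide when spin glass simulations have thermalized [1]. Doll, Dupuis and Nyquist [6] proved by large deviations that when this diagnostic is away from its limit, the INS approximation is very unlikely to be close to its target. Their result does not say what has been learned when the diagnostic looks right.

Convergence cannot be inferred, since the run may have missed a narrow well [20]. Deciding convergence is computationally hard in general [3], and finite lists of checks cannot certify it [17]. The practical question is therefore whether some *other* diagnostic could expose a failure that this one misses. One might compare runs from different starting points, examine autocorrelations, or test the temperatures for independence and for consistency under reweighting.

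We prove two theorems which answer this question for finely spaced temperatures. Consider Metropolis dynamics on a finite space with $K\ge C_*b^8$ equally spaced inverse temperatures, where $b$ is defined in (2.1). The swap rate is at least the local jump rate, and may be infinite. The diagnostic is applied to all windows of length $n$ in a run of length $T\le n^{\log n}$. Here $n$ bounds $K$, the size of the problem and the relaxation time of the hottest chain.

The first theorem (Theorem 5.1) produces a set $A$ of states such that the algorithm restricted to $A$ has relaxation time at most $n^C$. Take any starting point from which the run passes with probability at least $e^{-n}$. Conditionally on passing, a randomly placed segment of length $\ell$ is within $n^C\ell T^{-1/8}$ in total variation of the stationary process on $A$. This concerns the joint path of all particles and temperatures, and $A$ does not depend on the starting point.

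The second theorem (Theorem 5.2) is the completeness statement. Any rule that rarely rejects stationary, rapidly mixing runs will also rarely reject segments of runs that pass the particle/temperature diagnostic. The rule may use several runs and unlimited computation. The diagnostic is itself such a rule, so it is optimal among them up to polynomials.

The main difficulty is that a run which has missed a well may be exponentially far from equilibrium. Each particle then performs simulated tempering with weights set by the other particles. A priori these weights could wander, and carry particles through the temperatures like boats through a sequence of locks, although no fixed weights would let them through. We show that a small value of the rate function prevents this (Proposition 4.1).

The closest positive result known to us is [18], which bounds the convergence of PT through the temperature process when energies are assumed to be resampled independently at each step. The spectral gap bounds of [19] require knowledge of the wells. General estimates of mixing from one path need a run long enough to visit every state [11]. Laws with small Dirichlet form were proposed as a description of slowly mixing chains in [13]. Other borrowed techniques are credited where they are used.

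Section 2 defines the algorithms and the diagnostic, and Section 3 collects the properties of the rate function that we need. Section 4 shows that the weights do not drift. The main theorems are stated and proved in Section 5. Section 6 treats false alarms, coarser temperature spacing and the limits of the results. Two ancillary inequalities are proved in the appendix.

## 2 Parallel tempering and infinite swapping for jump Markov processes

### 2.1 The processes

Let $\mathcal S$ be finite and let $V:\mathcal S\to[0,\infty)$ have minimum $0$. Let $q(x,y)\ge0$ be symmetric, with $\sum_yq(x,y)\le1$. Fix $K\ge2$ equally spaced inverse temperatures $\beta_1>\dots>\beta_K\ge0$. Put $\pi_k=e^{-\beta_kV}$, let $\mu_k$ be the normalization of $\pi_k$, and use the Metropolis rates
$$\Gamma^k_{x,y}=q(x,y)\,e^{-\beta_k(V(y)-V(x))^+}.$$
Define
$$v=(\beta_1-\beta_2)V,\qquad b=\max\{1,\,2(\beta_1-\beta_K)\max V\},\qquad \Delta=b/K. \tag{2.1}$$
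Then $\pi_{k+1}=\pi_ke^v$ and $0\le v\le\Delta$. We always assume that $K\ge b$ and that $\Gamma^K$ has a spectral gap $\gamma>0$.

A state $\omega=(\mathbf y,\sigma)\in\Omega$ gives particle $i$ a position $y_i\in\mathcal S$ and a temperature index $\sigma(i)$, where $\sigma$ is a permutation. We write $x_k(\omega)$ for the position of the particle with index $k$, and set
$$\Pi(\omega)=\frac1{K!}\prod_{k}\mu_k(x_k(\omega)).$$
Let $\tau_k\omega$ be the state in which the particles with indices $k$ and $k+1$ have exchanged indices.

In PT with swap rate $a\in[1,\infty)$, particle $i$ jumps according to $\Gamma^{\sigma(i)}$, and $\omega$ jumps to $\tau_k\omega$ at rate $a\min\{1,\Pi(\tau_k\omega)/\Pi(\omega)\}$. This process is reversible for $\Pi$. We write its Dirichlet form as $\mathcal E^a=\mathcal E^{\rm loc}+a\mathcal E^{\rm sw}$.

INS [9, 6] is the case $a=\infty$. Its state is $\mathbf y$, and particle $i$ jumps according to $\sum_k\Pi(\sigma(i)=k\mid\mathbf y)\Gamma^k$. Its Dirichlet form $\mathcal E^\infty$ is the restriction of $\mathcal E^{\rm loc}$ to functions of $\mathbf y$. We identify a law of $\mathbf y$ with the law on $\Omega$ obtained by drawing $\sigma$ from $\Pi(\cdot\mid\mathbf y)$.

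In both cases $\omega_t$ denotes the process, and the relaxation time $t_{\rm rel}$ is the inverse of its spectral gap. For nonempty $A\subset\mathcal S$, the *process on $A$* is obtained by setting $V=\infty$ outside $A$, that is, by suppressing jumps out of $A$. The corresponding objects are denoted $\mu_k^A$, $\Omega_A$ and $\Pi^A=\Pi(\cdot\mid\Omega_A)$.

### 2.2 Particle/temperature associations

Let $\rho_i(t)$ be the weight with which particle $i$ has the highest temperature at time $t$. It equals $1\{\sigma_t(i)=K\}$ for PT and $\Pi(\sigma(i)=K\mid\mathbf y_t)$ for INS. Its time average tends to $1/K$, and is one component of the diagnostic in [6, Remark 5.2].

The window $[t,t+n]$ *fails* if
$$\frac1n\int_t^{t+n}\rho_i(r)\,dr<\frac1{2K}\quad\text{for some particle }i.$$
The run *passes* if no window with $0\le t\le T$ fails. Let ${\rm fail}(\omega)$ be the probability that $[0,n]$ fails when the process starts at $\omega$. We take
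$$n\ge\max\{8,\ K,\ 1/\gamma,\ \log|\mathcal S|,\ \beta_1\max V\}. \tag{2.2}$$
Then $H:=\log(1/\min\Pi)\le3n^2$.

The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. We write $X\lesssim Y$ for $X\le n^CY$.

### 2.3 One particle among the others

Let $z$ be an ordered list of $K-1$ of the particles, with their names and their positions $z_1,\dots,z_{K-1}$. Inserting the remaining particle in place $k$, with position $x$, gives a state $[x,k,z]$. For each fixed $k$ this is a bijection onto $\Omega$. Define the *profiles*
$$W_k(\omega)=\sum_{j<k}v(x_j(\omega)),\qquad W_k(z)=\sum_{j<k}v(z_j),\qquad 1\le k\le K.$$
We write $|\cdot|$ for the maximum norm on $\mathbb R^K$. Then
$$|W([x,k,z])-W(z)|\le\Delta. \tag{2.3}$$

For $w\in\mathbb R^K$ put
$$m_k^w=\pi_ke^{-w_k},\qquad M^w=\sum_km_k^w,\qquad \Phi^w(x,y)=\sum_km^w_k(x)\Gamma^k_{x,y}.$$
The rates $\Phi^w(x,y)/M^w(x)$ define a chain on $\mathcal S$ that is reversible for $M^w$ and has total jump rate at most $1$. It is the infinite switch limit of simulated tempering [14]. Denote its generator by $L^w$, and set $D^w(G)=\frac12\sum_{x,y}\Phi^w(x,y)(G(x)-G(y))^2$. Changing $w$ by at most $r$ changes $m^w$, $M^w$, $\Phi^w$ and $D^w$ by factors of at most $e^r$.

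Since $\pi_{k+1}=\pi_ke^v$, there is a function $p$ with
$$\Pi([x,k,z])=p(z)\,m_k^{W(z)}(x). \tag{2.4}$$
If $F$ depends only on $\mathbf y$, then $F_z(x):=F([x,k,z])$ does not depend on $k$. With $\|\cdot\|$ the norm of $L^2(\Pi)$, we then have
$$\mathcal E^{\rm loc}(F)=\sum_zp(z)D^{W(z)}(F_z),\qquad K\|F\|^2=\sum_zp(z)M^{W(z)}(F_z^2). \tag{2.5}$$

## 3 Large deviation properties

For a reversible chain with invariant law $\Pi$ and Dirichlet form $\mathcal E$, the empirical measure has rate function $J(\nu)=\mathcal E(F)$, where $\nu=F^2\Pi$ and $F\ge0$ [8, 6]. We use $J$ at finite times, through the following standard facts.

**Lemma 3.1.** *Consider a finite reversible chain with semigroup $P_t$, and let $H=\log(1/\min\Pi)$.*

*(a) If $\nu=F^2\Pi$, then $E_\Pi(F(\omega_t)-F(\omega_0))^2\le2tJ(\nu)$ and $\|\nu P_t-\nu\|_{TV}\le\sqrt{2tJ(\nu)}$.*

*(b) $\|\nu-\Pi\|_{TV}^2\le t_{\rm rel}J(\nu)$.*

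*(c) Start the chain at a fixed state and condition on an event of probability $e^{-h}$. Let $U$ be independent and uniform on $[0,T]$, and let $\nu$ be the conditional law of $\omega_U$. Then $J(\nu)\le(H+h)/T$. The conditional law of $(\omega_{U+t})_{0\le t\le\ell}$ is within $\sqrt{\ell h/T}$ in total variation of the law of the unconditioned chain started from $\nu$.*

*Proof.* The expectation in (a) equals $2\langle F,F-P_tF\rangle\le2t\mathcal E(F)$. Also $2\|\nu P_t-\nu\|_{TV}\le E_\Pi|F^2(\omega_t)-F^2(\omega_0)|$, so the Cauchy–Schwarz inequality completes (a).

For nonnegative unit vectors $F$ and $G$ the same inequality gives
$$\|F^2\Pi-G^2\Pi\|_{TV}^2\le1-\langle F,G\rangle^2. \tag{3.1}$$
Taking $G=1$ proves (b).

For (c), the conditioned path law $Q$ has relative entropy at most $H+h$ with respect to the stationary path law. By the entropy inequality and the Feynman–Kac bound, every function $f$ satisfies
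$$T\nu(f)\le H+h+T\sup_{\nu'}\{\nu'(f)-J(\nu')\}.$$
As $J$ is convex and continuous, optimizing over $f$ gives the first claim.

Let $h(t)\le h$ be the relative entropy of $Q$ on $[0,t]$ with respect to the unconditioned chain with the same start. By the chain rule and convexity, the $Q$-law of the segment $[t,t+\ell]$ has relative entropy at most $h(t+\ell)-h(t)$ with respect to the chain started from the $Q$-law of $\omega_t$. The average of this over $t\in[0,T]$ is at most $\ell h/T$. Convexity and Pinsker's inequality finish the proof. ∎

Write $J^a$ for the rate function at swap rate $a$. As an auxiliary process we use PT with $a=K^3$, for which we write $\mathcal E^*$, $J^*$ and $P^*$. Note that $J^*\le K^3J^a$ for every $a\in[1,\infty]$.

**Lemma 3.2.** *For a function $F$ on $\Omega$ let $\bar F=\Pi(F\mid\mathbf y)$. Then*
$$\mathcal E^{\rm loc}(\bar F)+K\|F-\bar F\|^2\le3\mathcal E^*(F).$$
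*If $\nu=F^2\Pi$ has $J^*(\nu)\le j\le\frac12$, then $\bar\nu=\bar F^2\Pi/\|\bar F\|^2$ satisfies $\|\nu-\bar\nu\|_{TV}\le\sqrt j$, and $J^a(\bar\nu)\le6j$ for every $a$.*

*Proof.* Lemma A.1 gives $\|F-\bar F\|^2\le\frac12K^2\mathcal E^{\rm sw}(F)$. Local jumps have total rate at most $K$, so
$$\mathcal E^{\rm loc}(\bar F)\le2\mathcal E^{\rm loc}(F)+4K\|F-\bar F\|^2.$$
This proves the first claim. The second follows from (3.1) and $\|\bar F\|^2=1-\|F-\bar F\|^2\ge1-j$. ∎

## 4 Stability of the profile

By (2.4), the profile supplies the weights under which each particle moves. We show that it stays nearly constant when the initial law has small rate. No mixing is assumed, and the law need not be close to $\Pi$.

**Proposition 4.1.** *There is an absolute constant $C_*$ such that the following holds when $K\ge C_*b^8$. If $s\ge1$ and $J^*(\nu)\le j$, then*
$$P^*_\nu\Big(\sup_{t\le s}|W(\omega_t)-W(\omega_0)|>2\Big)\le CK^4s\big(\sqrt{sj}+e^{-b^3}\big).$$

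The proof has three steps. Local equilibria with different profiles are separated by a slowly varying one-particle observable. Typical states look like local equilibria to these observables. Finally, the particle average of such an observable is very unlikely to change.

Put $\zeta=1/(512b^2)$ and $\eta=c_1\zeta$. The small absolute constant $c_1$ is fixed in Lemma 4.3, and $C_*$ is chosen afterwards. In particular $\Delta\le\eta/4$.

The profiles have an $\eta$-net $\mathcal N$, consisting of profiles, with at most $2^{4b/\eta}$ elements. Indeed, record $\lfloor2W_k/\eta\rfloor$ at indices spaced $\lfloor\eta/2\Delta\rfloor$ apart. Consecutive records differ by $0$ or $1$, and the records determine $W$ to within $\eta$.

For a probability $\varphi$ on $\mathcal S\times\{1,\dots,K\}$ let $W_k(\varphi)=K\sum_{j<k}\sum_x\varphi(x,j)v(x)$. Then
$$|W(\varphi)-W(\varphi')|\le b\|\varphi-\varphi'\|_1. \tag{4.1}$$
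The set $\mathcal C_w$ of *local equilibria* consists of the probabilities $\varphi(x,k)=g(x)m^w_k(x)$ such that

- $L^wg\le g/s$;
- the marginal of $k$ is within $\zeta$ of the uniform law in $\ell^1$;
- $|W(\varphi)-w|\le\frac18$.

This set is compact and convex, and may be empty. By irreducibility, the first condition forces $g>0$.

The set $\mathcal H_w$ of *slow observables* consists of the functions $\psi:\mathcal S\to[-1,1]$ such that, for every $G$,
$$\sum_{x,y}\Phi^w(x,y)G(x)^2(\psi(x)-\psi(y))^2\le C_H\big[D^w(G)+M^w(G^2)/s\big]. \tag{4.2}$$
The absolute constant $C_H$ is fixed in the next proof. This set is also compact and convex.

**Lemma 4.2.** *Let $w,w'\in\mathcal N$ satisfy $\frac12\le|w-w'|\le3$. There are $\psi_{w,w'}\in\mathcal H_w$ and $t_{w,w'}\in[-1,1]$ such that*
$$\varphi(\psi_{w,w'})\le t_{w,w'}-\zeta\ \text{ on }\mathcal C_w,\qquad \varphi'(\psi_{w,w'})\ge t_{w,w'}+\zeta\ \text{ on }\mathcal C_{w'}.$$

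*Proof.* If either set is empty, take $\psi_{w,w'}=0$ and $t_{w,w'}=\pm1$. Otherwise let $\varphi=gm^w\in\mathcal C_w$ and $\varphi'=g'm^{w'}\in\mathcal C_{w'}$, and let $4\psi$ be $\log(g'/g)$ truncated to $[-4,4]$. Then
$$|\psi(x)-\psi(y)|\le2\min\Big\{1,\Big|\log\frac{g(x)}{g(y)}\Big|\Big\}+2\min\Big\{1,\Big|\log\frac{g'(x)}{g'(y)}\Big|\Big\}.$$
Apply Lemma A.2 to $g$ and to $g'$. Since $|w-w'|\le3$, we obtain (4.2) with an absolute constant.

The function $\chi(x,k)=4\psi(x)+w_k-w'_k$ has the sign of $\log(\varphi'/\varphi)$, and
$$|\chi|\ge\min\{1,|\log(\varphi'/\varphi)|\}\ge\frac{|\varphi'-\varphi|}{\varphi'+\varphi}.$$
By (4.1), $\|\varphi'-\varphi\|_1\ge1/(4b)$. Therefore
$$\sum\chi\,(\varphi'-\varphi)\ge\sum\frac{(\varphi'-\varphi)^2}{\varphi'+\varphi}\ge\frac12\|\varphi'-\varphi\|_1^2\ge16\zeta.$$
Both marginals of $k$ are nearly uniform, so the term $w_k-w'_k$ contributes at most $6\zeta$. Hence $\varphi'(\psi)-\varphi(\psi)\ge2\zeta$. By the minimax theorem, a single $\psi\in\mathcal H_w$ achieves this for all pairs $(\varphi,\varphi')$. ∎

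Let $I$ be the collection of pairs $(w,h)$ with $h=\psi_{w,w'}-t_{w,w'}$ or $h=t_{w',w}-\psi_{w',w}$, for some $w'$ as in the lemma. Thus $|h|\le2$ pointwise, and $\varphi(h)\le-\zeta$ on $\mathcal C_w$. Write $\hat h(\omega)=\frac1K\sum_ih(y_i)$. Call $\omega$ *atypical* if some $(w,h)\in I$ satisfies
$$|W(\omega)-w|\le\eta\quad\text{and}\quad\hat h(\omega)>-\zeta/2.$$

The collection $I$ is too large for a union bound over polynomially small errors. We instead select a violated constraint in a way that barely depends on any one particle. This is the exponential mechanism of [15], used as in the monitor argument of [2].

**Lemma 4.3.** *If $J^*(\nu)\le j\le\frac12$, then $\nu(\text{atypical})\le\sqrt j+12sj+e^{-b^3}$.*

*Proof.* By Lemma 3.2, at a cost of $\sqrt j$ we may assume that $\nu=F^2\Pi$, where $F$ depends only on $\mathbf y$ and $\mathcal E^{\rm loc}(F)\le6j$. For $\iota=(w,h)\in I$ put
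$$d_\iota=(|W-w|-\eta)^++(-\zeta/2-\hat h)^+,\qquad e_\iota=e^{(\eta/\Delta)(\eta-d_\iota)},\qquad \xi_\iota=\frac{e_\iota}{1+\sum_{\iota'}e_{\iota'}}.$$
We have $\sum_\iota\xi_\iota\le1$ everywhere, and $\sum_\iota\xi_\iota\ge\frac12$ at atypical states. Where $d_\iota>2\eta$ we have $\xi_\iota\le e^{-\eta^2/\Delta}$. For fixed $z$, (2.3) shows that $d_\iota([x,k,z])$ varies by at most $6\Delta$. Hence $\xi_\iota([x,k,z])$ varies by a factor of at most $e^{12\eta}$.

Write a random state as $[x,k,z]$, with $k$ uniform and independent of the state. Call $z$ *rough* if $sD^{W(z)}(F_z)>\eta^2M^{W(z)}(F_z^2)$. By (2.5), this has probability at most $6sj/(K\eta^2)$ under $\nu$. Let $\nu_\iota=\xi_\iota\nu/\nu(\xi_\iota)$. We claim that
$$\nu_\iota(d_\iota>2\eta\ \text{ or }\ z\text{ is rough})\ge\eta\quad\text{for every }\iota. \tag{4.3}$$

Suppose that (4.3) fails for $\iota=(w,h)$, and let $\varphi_1$ be the law of $(x,k)$ under $\nu_\iota$. Its marginal of $k$ is uniform. Since $W(\varphi_1)=\nu_\iota(W)$ and $\varphi_1(h)=\nu_\iota(\hat h)$,
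$$|W(\varphi_1)-w|\le3\eta+b\eta,\qquad\varphi_1(h)\ge-\zeta/2-4\eta. \tag{4.4}$$

With probability at least $1-\eta$, the list $z$ is not rough and $|W(z)-w|\le4\eta$. For such $z$, the conditional law of $(x,k)$ is proportional to $\xi_\iota F_z^2m^{W(z)}$. It is thus within a factor $e^{C\eta}$ of $g_zm^w$, where $g_z=F_z^2/M^w(F_z^2)$. Moreover $sD^w(\sqrt{g_z})\le2\eta^2$. Let $g_0$ be the conditional average of $g_z$ over these $z$. Then $\|\varphi_1-g_0m^w\|_1\le C\eta$, and $sD^w(\sqrt{g_0})\le2\eta^2$ by convexity.

Now let $g=\int_0^\infty e^{-r}e^{rsL^w}g_0\,dr$. Then $g-sL^wg=g_0\ge0$, and Lemma 3.1(a) gives $M^w(|g-g_0|)\le C\eta$. So the probability $\varphi=gm^w$ satisfies $\|\varphi-\varphi_1\|_1\le C\eta$. If $c_1$ is small enough, (4.1) and (4.4) give $\varphi\in\mathcal C_w$ and $\varphi(h)>-\zeta$. This contradiction proves (4.3).

Multiply (4.3) by $\nu(\xi_\iota)$ and sum over $\iota$ to obtain
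$$\nu(\text{atypical})\le2\sum_\iota\nu(\xi_\iota)\le\frac2\eta\Big(2|\mathcal N|^2e^{-\eta^2K/b}+\frac{6sj}{K\eta^2}\Big).$$
Here $\log(|\mathcal N|^2/\eta)\le Cb^3$ and $\eta^2K/b\ge cC_*b^3$. For large $C_*$ we also have $K\eta^3\ge1$, and the lemma follows. ∎

The last ingredient uses the exponential perturbation method of Davies [4].

**Lemma 4.4.** *Let $\psi\in\mathcal H_w$, $t\le s$ and $\nu=F^2\Pi$. Then*
$$P^*_\nu\Big(\sup_{r\le t}|W(\omega_r)-w|\le3,\ \ \hat\psi(\omega_t)-\hat\psi(\omega_0)\ge\zeta,\ \ F(\omega_t)\ge\tfrac12F(\omega_0)\Big)\le2e^{-c\zeta^2K}.$$

*Proof.* Let $\Psi=K\hat\psi$, which swaps do not change. Let $\Gamma(\omega,\omega')$ denote the local jump rates, and put
$$B(G)=\sum_{\omega:\,|W(\omega)-w|\le3}\ \sum_{\omega'}\Pi(\omega)\Gamma(\omega,\omega')G(\omega)^2(\Psi(\omega')-\Psi(\omega))^2.$$
Then $B(G)\le2B(\bar G)+8K\|G-\bar G\|^2$. Expand $B(\bar G)$ using (2.4). Only lists with $|W(z)-w|\le4$ contribute, so (4.2) and (2.5) give
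$$B(\bar G)\le e^8C_H\big[\mathcal E^{\rm loc}(\bar G)+K\|G\|^2/s\big].$$
By Lemma 3.2, $B(G)\le C'[\mathcal E^*(G)+K\|G\|^2/s]$ for an absolute constant $C'\ge1$.

Let $\mathcal L$ be the generator of the auxiliary process killed when $|W-w|>3$, and let $\lambda=\zeta/(2C')$. We use reversibility and the bound $\cosh u-1\le u^2$ for $|u|\le1$. For $G$ supported where $|W-w|\le3$, they give
$$\langle G,e^{-\lambda\Psi}\mathcal Le^{\lambda\Psi}G\rangle\le-\mathcal E^*(G)+\lambda^2B(G)\le C'\lambda^2K\|G\|^2/s.$$
Hence $e^{-\lambda\Psi}e^{t\mathcal L}e^{\lambda\Psi}$ has norm at most $e^{C'\lambda^2K}$. On the event in the lemma, $F(\omega_0)^2\le2F(\omega_0)F(\omega_t)$. Its probability is therefore at most
$$2e^{-\lambda\zeta K}\langle F,e^{-\lambda\Psi}e^{t\mathcal L}e^{\lambda\Psi}F\rangle\le2e^{-\zeta^2K/(4C')}.\qquad∎$$

*Proof of Proposition 4.1.* We may assume $sj\le\frac12$. For $t\le s$ let $E_t$ be the event that
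$$\sup_{r\le t}|W(\omega_r)-W(\omega_0)|\le2\quad\text{and}\quad|W(\omega_t)-W(\omega_0)|\ge1.$$
On $E_t$, choose $w,w'\in\mathcal N$ within $\eta$ of $W(\omega_0)$ and $W(\omega_t)$ respectively. Then $\frac12\le|w-w'|\le3$. If neither endpoint is atypical, $\hat\psi_{w,w'}$ has increased by at least $\zeta$.

By Lemma 3.1(a), the law of $\omega_t$ is within $\sqrt{2sj}$ of $\nu$, and $P_\nu^*(F(\omega_t)<\frac12F(\omega_0))\le8sj$. Lemmas 4.3 and 4.4 now give, for large $C_*$,
$$P^*_\nu(E_t)\le2\nu(\text{atypical})+\sqrt{2sj}+8sj+2|\mathcal N|^2e^{-c\zeta^2K}\le C\big(\sqrt{sj}+e^{-b^3}\big).$$
Each jump changes $W$ by at most $\Delta\le1$. So the profile can first move farther than $2$ from its start only by a jump made while $E_t$ holds. The total jump rate is at most $2K^4$, and integrating over $t\le s$ completes the proof. ∎

## 5 Completeness of the diagnostic

A *segment* of a run is the path $(\omega_{U+t})_{0\le t\le\ell}$, where $\ell\ge1$ and $U$ is independent of the run and uniform on $[0,T]$.

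**Theorem 5.1.** *Suppose that $K\ge C_*b^8$ and that $n$ satisfies (2.2). There is a nonempty set $A\subset\mathcal S$, depending only on $V$, $q$, the temperatures and $n$, such that the following hold for every swap rate $a\in[1,\infty]$.*

*(a) The process on $A$ has relaxation time at most $n^C$.*

*(b) Let $1\le T\le n^{\log n}$, and take any initial state from which the run passes with probability at least $e^{-n}$. Conditionally on passing, the law of a segment is within $n^C\ell\,T^{-1/8}$ in total variation of the law of the stationary process on $A$ over $[0,\ell]$.*

By a *rule* we mean any measurable, possibly randomized procedure that examines $m$ paths of length $\ell$, together with the energies along them, and accepts or rejects. To a rule, the process on a subset of $\mathcal S$ is simply the algorithm applied to another potential. Call a rule *$(t,\alpha)$-sound* if it rejects with probability at most $\alpha$ whenever it is given independent stationary paths of such a process with relaxation time at most $t$. This asks only that it raise few alarms on simulations which are in equilibrium and rapidly mixing.

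**Theorem 5.2.** *Let $K$, $n$, $a$, $T$ and $C$ be as in Theorem 5.1. Consider $m$ independent runs from arbitrary initial states, and any $(n^C,\alpha)$-sound rule. Then*
$$P(\text{all runs pass, and the rule rejects their segments})\le\alpha+m\,n^C\ell\,T^{-1/8}+e^{-n}.$$

**Remark 5.3.** If $m$ and $\ell$ are polynomial in $n$, then for large $n$ a polynomial $T$ makes the right side at most $\alpha+1/n$. The particle/temperature diagnostic achieves this from the temperature assignments alone.

To construct $A$, put $M_A=\sum_k\mu_k^A$ and
$$\Phi_A(B,B')=\sum_k\sum_{x\in B,\,y\in B'}\mu_k^A(x)\Gamma^k_{x,y},\qquad{\rm leak}(A)=\Phi_A(A,\mathcal S\setminus A).$$
Call $A$ *well connected* if $\mu_K(A)\ge\frac34$ and
$$M_A(B)\le n^{C_0}\,\Phi_A(B,A\setminus B)\quad\text{for all }B\subset A\text{ with }\mu_K(B)\le\tfrac12. \tag{5.1}$$
The absolute constant $C_0$ is fixed in the next lemma.

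We show that a passing run finds a well connected set with small leak, that such a set is essentially unique, and that the process on it mixes rapidly. These three lemmas need only $K\ge b$. We write $\nu_k$ for the law of $x_k$ under $\nu$.

**Lemma 5.4.** *There are absolute constants $C_0$ and $C_1$ with the following property. Let $\nu=\theta\Pi$, where $\theta$ depends only on $\mathbf y$. Suppose that for some $w\in\mathbb R^K$ and $\varepsilon\le n^{-C_1}$,*
$$J^a(\nu)\le\varepsilon^2,\qquad\nu({\rm fail})\le\varepsilon,\qquad\nu(|W-w|>\log n)\le\varepsilon.$$
*Then there is a well connected set $A'$ with ${\rm leak}(A')\lesssim\varepsilon$, such that $\nu_k(B)\lesssim\mu_k^{A'}(B)+\varepsilon$ for all $k$ and all $B\subset\mathcal S$.*

*Proof.* Start the process from $\nu$ and fix $B\subset\mathcal S$. Unless the window $[0,n]$ fails, each particle that starts in $B$ either leaves $B$ or accumulates $\int\rho_i\,dt\ge n/2K$ inside $B$. During the window, the law of the process stays within $\sqrt{2n}\,\varepsilon$ of $\nu$ by Lemma 3.1(a). Taking expectations gives
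$$\sum_k\nu_k(B)\lesssim\sum_k\sum_{x\in B,\,y\notin B}\nu_k(x)\Gamma^k_{x,y}+\nu_K(B)+\varepsilon. \tag{5.2}$$

We next pass to one particle. Let $\mathcal Z_0=\{z:|W(z)-w|\le1+\log n\}$ and $g=\sum_{z\in\mathcal Z_0}p(z)\theta_z$, and drop the superscript $w$. Multiplying $m$, $M$, $\Phi$ by a constant and $g$ by its inverse, we may assume $m_K=\mu_K$. Let $\nu_k^0\le\nu_k$ be the part of $\nu_k$ that comes from $z\in\mathcal Z_0$. It has mass at least $1-\varepsilon$, and (2.4) gives
$$(en)^{-1}gm_k\le\nu^0_k\le en\,gm_k. \tag{5.3}$$
In particular $\kappa=\mu_K(g)$ satisfies $1\lesssim\kappa\lesssim1$. By (2.5) and the Cauchy–Schwarz inequality,
$$\sum_{x,y}\Phi(x,y)|g(x)-g(y)|\le en\sqrt{8K}\,\varepsilon. \tag{5.4}$$
The spectral gap of the hottest chain gives
$$\mu_K(B)\mu_K(B^c)\le n\,\Phi(B,B^c). \tag{5.5}$$
Integrating (5.5) over the level sets of $g$ and using (5.4), we get $\mu_K(|g-\kappa|)\lesssim\varepsilon$.

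By (5.4) and the coarea formula, there are $t_1\in[\kappa/4,\kappa/2]$ and $t_2\in[2\kappa,4\kappa]$ such that
$$A_0=\{t_1<g\le t_2\}\quad\text{satisfies}\quad\Phi(A_0,A_0^c)\lesssim\varepsilon.$$
Outside $A_0$ we have $|g-\kappa|\ge\kappa/2$, so $\mu_K(A_0^c)+\nu_K(A_0^c)\lesssim\varepsilon$.

Apply (5.2) to $B=A_0^c$. In the double sum use (5.3), (5.4) and the bound $g(x)\le t_2+|g(x)-g(y)|$ for $y\in A_0$. This gives $\sum_k\nu_k(A_0^c)\lesssim\varepsilon$. For large $C_1$, (5.3) then implies $1\lesssim m_k(A_0)\lesssim1$ for every $k$.

Now apply (5.2), (5.3) and (5.5) to sets $B\subset A_0$ with $\mu_K(B)\le\frac34$. For some $N=n^C$, all these sets satisfy
$$M(B)\le N\big[\Phi(B,A_0\setminus B)+\varepsilon\big]. \tag{5.6}$$
We remove the error term by trimming, as in expander decompositions [16]. Among these sets, let $B_0$ maximize $M(B)-2N\Phi(B,A_0\setminus B)$. The maximum is nonnegative, so (5.6) gives $M(B_0)\le2N\varepsilon\le\frac14$.

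Put $A'=A_0\setminus B_0$. If $B\subset A'$ and $\mu_K(B)\le\frac12$, then comparing $B_0\cup B$ with $B_0$ yields
$$M(B)\le2N\big[\Phi(B,A'\setminus B)-\Phi(B,B_0)\big]\le2N\Phi(B,A'\setminus B).$$
For large $C_1$ we still have $1\lesssim m_k(A')\lesssim1$, and $\mu_K(A')\ge\frac34$. Normalizing each $m_k$ on $A'$ therefore gives (5.1) with an absolute $C_0$.

Finally, ${\rm leak}(A')\lesssim\Phi(A_0,A_0^c)+M(B_0)\lesssim\varepsilon$. The bound on $\nu_k$ follows from (5.3) and the estimates for $\nu_k(A_0^c)$ and $M(B_0)$. ∎

Two well connected sets carry different normalizing constants, whose ratios could a priori be exponentially large. We control these ratios from the highest temperature downwards.

**Lemma 5.5.** *If $A$ and $A'$ are well connected, then $M_{A'}(A'\setminus A)\lesssim{\rm leak}(A)+{\rm leak}(A')$.*

*Proof.* Let $\delta=n^{-C_0}/2K$. We may assume that both leaks are at most $\delta n^{-C_0}/4$, since otherwise the claim is trivial. Put $r_k=\mu_k^A(A\cap A')$ and $r_k'=\mu_k^{A'}(A\cap A')$. On $A\cap A'$ we have $\mu_k^A/\mu_k^{A'}=r_k/r_k'$.

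We show by downward induction that $r_k,r'_k\ge\delta$. For $k=K$ both are at least $\frac12$. Suppose that the claim holds for all $j>k$ and that $r_k<\delta$.

On $A$ we have $\mu^A_{j+1}/\mu_j^A=e^{v-u_j}$, where $u_j=\log(\pi_{j+1}(A)/\pi_j(A))$. The sequence $u_j$ is nondecreasing by the Cauchy–Schwarz inequality. Let $B=\{x\in A\cap A':v(x)\ge u_k\}$. Then $\mu_j^A\le\mu_k^A$ on $B$ for $j\le k$, and $\mu_j^A\le\mu_k^A$ on $(A\cap A')\setminus B$ for $j>k$.

Consider $\Phi_A(B,A\setminus B)$. Each index $j\le k$ contributes at most $r_k$. By reversibility, so do the jumps from $B$ to $(A\cap A')\setminus B$ at each index $j>k$. The remaining jumps leave $A'$, and the induction hypothesis applies to them. Hence
$$\Phi_A(B,A\setminus B)\le Kr_k+{\rm leak}(A')/\delta<\tfrac34n^{-C_0}.$$
On the other hand, $\mu_K(A\setminus B)\le\frac14+r_k\le\frac12$ and $M_A(A\setminus B)\ge1-r_k\ge\frac34$. This contradicts (5.1). So $r_k\ge\delta$, and by symmetry $r'_k\ge\delta$.

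Since $\mu_K(A'\setminus A)\le\frac14$, (5.1) now gives $M_{A'}(A'\setminus A)\le n^{C_0}{\rm leak}(A)/\delta$. ∎

Zheng [21] showed that rapid mixing of PT implies rapid mixing of simulated tempering. We need a statement in the opposite direction. Profiles far from their typical value require care, and we handle them by moving the particle at the temperature of least weight.

**Lemma 5.6.** *If $A$ is well connected, the process on $A$ has $t_{\rm rel}\lesssim1$ for every $a\in[1,\infty]$.*

*Proof.* We work on $A$ and drop it from the notation. By Lemma 3.2 and $\mathcal E^*\le K^3\mathcal E^a$, it suffices to show that $\|F\|^2\lesssim\mathcal E^{\rm loc}(F)$ for centered functions $F$ of $\mathbf y$.

Let $w_k=\log\pi_k(A)$. Then $\Pi([x,k,z])=p_k(z)\mu_k(x)$, where $p_k(z)=p(z)e^{w_k-W_k(z)}$. Let $p_-$ and $p_+$ be the minimum and maximum of $p_k$ over $k$, and put
$$R_z=\min_{t\in\mathbb R}\sum_k\mu_k\big((F_z-t)^2\big).$$
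By Cheeger's inequality [12], a reversible chain with total jump rate at most $1$ and conductance $h$ has spectral gap at least $h^2/2$. So (5.1) gives $R_z\lesssim D^w(F_z)$, and (2.5) gives
$$\sum_zp_-(z)R_z\lesssim\mathcal E^{\rm loc}(F). \tag{5.7}$$

Let $O(\omega)$ and $O(z)$ be the oscillations in $k$ of $W_k(\omega)-w_k$ and $W_k(z)-w_k$. Thus $O(z)=\log(p_+/p_-)$, and $|O([x,k,z])-O(z)|\le2$.

Given $\omega$, choose $k$ to maximize $W_k(\omega)-w_k$ and write $\omega=[x,k,z]$. Then $p_k(z)\le e^2p_-(z)$. Hence, for any $u>0$,
$$\Pi(F^2;O>u)\le e^2\sum_{z:\,O(z)>u-2}p_-(z)\sum_k\mu_k(F_z^2).$$
For every index $l$ we have $\sum_k\mu_k(F_z^2)\le6KR_z+4K\mu_l(F_z^2)$. Choose $l$ with $p_l(z)=p_+(z)$, so that $p_-(z)\le e^{2-u}p_l(z)$ in the sum. With (5.7) this gives
$$\Pi(F^2;O>u)\le n^C\mathcal E^{\rm loc}(F)+4K^2e^{4-u}\|F\|^2. \tag{5.8}$$

Let $\tilde F=\Pi(F\mid\sigma)$. Given $\sigma$ the positions are independent. The Efron–Stein inequality, with the sum split according to whether $O(z)\le u+2$, gives
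$$\|F-\tilde F\|^2\le\sum_{k,z}p_k(z){\rm Var}_{\mu_k}(F_z)\le e^{u+2}\sum_zp_-(z)R_z+K\,\Pi(F^2;O>u). \tag{5.9}$$

Finally, $F\circ\tau_k=F$, and $\tau_k$ changes $\Pi$ by a factor of at most $e$. So $\|\tilde F\circ\tau_k-\tilde F\|\le(1+\sqrt e)\|F-\tilde F\|$. Since $\sigma$ is uniform under $\Pi$, Lemma A.1 with a constant potential gives $\|\tilde F\|^2\le2K^3\|F-\tilde F\|^2$. Combining this with (5.7)–(5.9),
$$\|F\|^2\le n^Ce^u\mathcal E^{\rm loc}(F)+12K^6e^{4-u}\|F\|^2.$$
Take $e^u=24e^4K^6$ and absorb the last term. ∎

*Proof of Theorem 5.1.* Let $A$ be a well connected set with the smallest leak. If there is none, let $A$ be a single point. Part (a) follows from Lemma 5.6 in the first case and from Lemma A.1 in the second.

For (b) we may assume that $T$ exceeds a large fixed power of $n$, since otherwise the bound is trivial. Let $\nu$ be the law of $\omega_U$ given that the run passes. The window $[U,U+n]$ then does not fail, so Lemma 3.1(c) gives
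$$J^a(\nu)+J^*(\nu)\lesssim T^{-1},\qquad\nu({\rm fail})\lesssim T^{-1/2}. \tag{5.10}$$

We split $\nu$ into pieces, each with a nearly constant profile. Let $s=T^{1/4}$ and
$$\nu^\omega=\frac1s\int_0^sP^*_t(\omega,\cdot)\,dt.$$
Lemma 3.1(c), with no conditioning, gives $J^*(\nu^\omega)\le H/s$. Let $\bar\nu^\omega$ be the law provided by Lemma 3.2. Together with Lemma 3.1(a), that lemma gives
$$\Big\|\sum_\omega\nu(\omega)\bar\nu^\omega-\nu\Big\|_{TV}\lesssim T^{-1/8}. \tag{5.11}$$
Put
$$\varepsilon(\omega)=\sqrt{J^a(\bar\nu^\omega)}+\bar\nu^\omega({\rm fail})+\bar\nu^\omega\big(|W-W(\omega)|>\log n\big).$$

We claim that $\nu(\varepsilon)\lesssim T^{-1/8}$. The first term is at most $\sqrt{6H/s}$, and the second is controlled by (5.10) and (5.11). If $b\le\log n$, the third term vanishes, because profiles take values in $[0,b]$. Otherwise $e^{-b^3}\le1/T$, and Proposition 4.1 bounds its mean by $n^C(s^{3/2}T^{-1/2}+s^{-1/2})\lesssim T^{-1/8}$.

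Whenever $\varepsilon(\omega)\le n^{-C_1}$, Lemma 5.4 applies to $\bar\nu^\omega$. In particular well connected sets exist, and ${\rm leak}(A)\lesssim T^{-1/8}$. Lemmas 5.4 and 5.5 give
$$\bar\nu^\omega(\Omega\setminus\Omega_A)\lesssim\varepsilon(\omega)+{\rm leak}(A),$$
and this is trivial when $\varepsilon(\omega)>n^{-C_1}$. By (5.11), $\nu(\Omega\setminus\Omega_A)\lesssim T^{-1/8}$.

For the process on $A$, the rate of $\nu(\cdot\mid\Omega_A)$ is at most $J^a(\nu)/\nu(\Omega_A)$. Part (a) and Lemma 3.1(b) therefore give $\|\nu-\Pi^A\|_{TV}\lesssim T^{-1/8}$.

By Lemma 3.1(c), the conditional law of the segment is within $\sqrt{\ell n/T}$ of the law of the process started from $\nu$. The process started from $\Pi^A$ can be coupled with the stationary process on $A$ until a jump out of $A$ occurs. The probability of such a jump before time $\ell$ is at most $\ell\,{\rm leak}(A)$. Adding the three errors proves (b). ∎

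*Proof of Theorem 5.2.* If some run passes with probability less than $e^{-n}$, there is nothing to prove. Otherwise condition on all runs passing. The segments remain independent, and by Theorem 5.1(b) their joint law is within $mn^C\ell T^{-1/8}$ of that of independent stationary paths on the same set $A$. By Theorem 5.1(a), the rule rejects such paths with probability at most $\alpha$. ∎

## 6 Further properties

### 6.1 False alarms

The particle/temperature diagnostic is itself sound once $n$ is a suitable polynomial in $t_{\rm rel}$, $K$, $H$ and $\log T$.

**Proposition 6.1.** *For any landscape, any swap rate and any initial state, the probability that the run does not pass is at most*
$$6K\Big(1+\frac Tn\Big)\exp\Big(H-\frac n{96K^2t_{\rm rel}}\Big).$$

*Proof.* Cut time into blocks of length $n/6$. Each window contains five full blocks. So if a window fails, some $\rho_i$ has average below $3/4K$ over some block.

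Suppose this has probability $e^{-h}$ given the state at the start of the block, and condition on it. The time-averaged law over the block is then at distance at least $1/4K$ from $\Pi$. Parts (b) and (c) of Lemma 3.1 give $1/(16K^2)\le6t_{\rm rel}(H+h)/n$. Now sum over particles and blocks. ∎

### 6.2 Fewer temperatures

The condition $K\ge C_*b^8$ was used only to keep the profile from drifting. In PT the profile can be observed, so this can be checked instead. Say that a run *passes the extended test* if it passes and $|W(\omega_t)-W(\omega_0)|\le\log n$ for all $t\le T$.

**Theorem 6.2.** *Suppose only that $K\ge b$, that $1\le a\le n$ and that (2.2) holds. For the extended test, the conclusions of Theorems 5.1 and 5.2 hold for all $T\ge1$, with $T^{-1/2}$ in place of $T^{-1/8}$. The stationary process on any $A\subset\mathcal S$ violates the additional requirement with probability at most $T\,n^{C-(\log n)/16}$.*

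*Proof.* The law $\nu$ in (5.10) is now supported where $|W-W(\omega_0)|\le\log n$. So Lemma 5.4 applies directly to $\bar\nu$, with $\varepsilon\lesssim T^{-1/2}$. The rest of the argument is unchanged.

For the last claim, let $\Lambda_j=\log\sum_{x\in A}\pi_1(x)e^{(j-1)v(x)}$ for $j\in\mathbb Z$. The increments of $\Lambda$ lie in $[0,1]$. For every integer $r$, telescoping gives
$$\log\Pi^A(e^{rW_k})=\sum_{j=1}^{k-1}(\Lambda_{j+r}-\Lambda_j)\le r(\Lambda_k-\Lambda_1)+r^2.$$
Take $r=\pm\lfloor\frac14\log n\rfloor$. The set where $|W_k-\Lambda_k+\Lambda_1|>\frac12\log n$ for some $k$ then has probability at most $n^{C-(\log n)/16}$. The total jump rate is at most $2n^2$. So the stationary process visits this set before time $T$ with probability at most $1+2n^2T$ times that bound. ∎

### 6.3 What the diagnostic cannot see

The set $A$ may carry little of the target measure. Take $\mathcal S=\{0,1\}^d$ with single-coordinate proposals, $\beta_1=1$ and $\beta_K=0$. Let $V=d$ except at one point $x^*$, where $V=0$. Then $\mu_1(x^*)\to1$ as $d\to\infty$.

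Particles started at uniform points avoid $x^*$ up to time $T+n$, except with probability at most $K(1+T+n)2^{-d}$. Until then the run is that of a constant potential, and for suitable polynomial $K$, $n$ and $T$ it passes by Proposition 6.1. Theorem 5.1 says that, under its hypotheses, every failure that the diagnostic overlooks is of this kind: the run is a well mixed simulation of a landscape from which some states are absent.

The results do not cover procedures that use prior knowledge of the wells, or that explore $V$ by other means. We have made no attempt to optimize the exponents, which are far from practical. We do not know whether the particle/temperature diagnostic alone is complete when $K$ is of order $b$, when the temperatures are unequally spaced, or when the swaps are nonreversible.

## Appendix A. Ancillary results

The first lemma is a case of Fill's spectral gap conjecture for biased adjacent transpositions, proved by Greaves and Zhu [10]. We include a proof of this case along the lines of their projection argument.

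**Lemma A.1.** *For every function $F$ on $\Omega$, $\|F-\Pi(F\mid\mathbf y)\|^2\le\frac12K^2\mathcal E^{\rm sw}(F)$.*

*Proof.* Fix $\mathbf y$. The law of $\sigma$ is proportional to $\prod_ir_i^{\sigma(i)}$, where $r_i=e^{v(y_i)}$. Let $E_k$ be conditional expectation over the pair $\{\omega,\tau_k\omega\}$, and let $Q_k=I-E_k$. The Metropolis form dominates $\sum_k\|Q_kF\|^2$.

Fix all particles except the three with indices $k$, $k+1$, $k+2$, and call their parameters $r_1,r_2,r_3$. Then $E_{k+1}$ conditions on the first of them and $E_k$ on the last. The probability that $i$ is first and $l\ne i$ is last is proportional to $r_l/r_i$. Divide this $3\times3$ matrix by the square roots of its row and column sums. With $j$ the remaining particle, the squared entries become
$$\frac{r_jr_l}{(r_i+r_j)(r_j+r_l)}.$$
Their sum is $1+2\varrho$ and the determinant is $\varrho$, where
$$\varrho=\frac{2r_1r_2r_3}{(r_1+r_2)(r_1+r_3)(r_2+r_3)}\le\frac14.$$
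One singular value is $1$, so the other two equal $\sqrt\varrho\le\frac12$.

Decompose the space into orthogonal subspaces of dimension one or two that are invariant and irreducible under $E_k$ and $E_{k+1}$. On the one-dimensional subspaces $Q_kQ_{k+1}\ge0$. On the others, the ranges of $Q_k$ and $Q_{k+1}$ meet at an angle with cosine at most $\frac12$. Hence
$$\langle Q_kF,Q_{k+1}F\rangle\ge-\tfrac12\|Q_kF\|\,\|Q_{k+1}F\|.$$
Nonadjacent projections commute. So with $a_k=\|Q_kF\|$,
$$\Big\|\sum_kQ_kF\Big\|^2\ge\sum_ka_k^2-\sum_ka_ka_{k+1}\ge\Big(1-\cos\frac\pi K\Big)\sum_ka_k^2.$$
The kernel of $\sum_kQ_k$ consists of the constants, so its spectral gap is at least $1-\cos(\pi/K)\ge2/K^2$. Now average over $\mathbf y$. ∎

The second lemma is a discrete form of the classical logarithmic Caccioppoli inequality.

**Lemma A.2.** *If $g>0$ and $L^wg\le g/s$, then for every $G$,*
$$\sum_{x,y}\Phi^w(x,y)G(x)^2\min\Big\{1,\Big|\log\frac{g(y)}{g(x)}\Big|\Big\}^2\le80\big[D^w(G)+M^w(G^2)/s\big].$$

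*Proof.* Multiply the hypothesis by $G^2M^w/g$ and sum, to obtain
$$\sum_{x,y}\Phi^w(x,y)G(x)^2\Big(\frac{g(y)}{g(x)}-1\Big)\le M^w(G^2)/s.$$
For an unordered pair with $g(y)\ge g(x)$, put $d=1-g(x)/g(y)$ and $f=G(y)-G(x)$. The pair contributes $\Phi^w(x,y)$ times
$$d\Big(\frac{G(x)^2}{1-d}-G(y)^2\Big)\ge d^2G(x)^2-2dG(x)f-df^2\ge\tfrac12d^2G(x)^2-3f^2.$$
Since $d^2G(y)^2\le2d^2G(x)^2+2f^2$, summing over unordered pairs gives
$$\sum\Phi^w(x,y)\,d^2\big(G(x)^2+G(y)^2\big)\le20D^w(G)+6M^w(G^2)/s.$$
Finally, $\min\{1,\log(g(y)/g(x))\}\le2d$. ∎
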